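# Timed Opacity under Vanishing Jitter: Undecidable for Three Threads, Decidable for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running time of a program can betray its secrets, and delays are never exact. We study the following problem. A nondeterministic finite-state program has threads that sleep for positive integer durations, each sleep being off by at most $\varepsilon$. Do its secret and non-secret terminating runs have the same set of durations for all sufficiently small $\varepsilon>0$? We prove that this problem is $\Sigma^0_2$-complete for three threads and decidable for two, whether sleeps may end late, early, or both. The lower bound comes from a three-thread program that is opaque at jitter $\varepsilon\in(0,1]$ exactly when a given two-counter machine has no accepting computation of length $\lfloor 1/\varepsilon\rfloor$ or $\lceil 1/\varepsilon\rceil$. It follows that the existence of a fully opaque valuation is undecidable for parametric timed automata with three clocks and one rational parameter, used only as an upper bound or only as a lower bound.

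## 1 Introduction

An attacker who measures only the execution time of a system may still learn whether it visited a private location. André and Sun [AS19] call a timed automaton *opaque* when its private and public runs have the same sets of durations. To analyze programs, they let a sleep of nominal duration $c$ last between $c$ and $c+\varepsilon$. They keep the jitter $\varepsilon$ as a parameter, so that the verdict does not depend on one platform.

This parameter looks harmless, because it only relaxes guards. Such models are lower/upper parametric timed automata (L/U-PTAs). For these, Theorem 1 of [AS19] decides whether some valuation makes *at least one* execution time both private and public. We show that this theorem cannot be extended to opacity of *all* execution times, even when jitter is the only parameter.

We consider finite-state programs with several threads, positive integer sleeps and a common rational jitter $\varepsilon\in(0,1]$. Our results are the following.

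- With three threads, opacity at jitter $\varepsilon$ can express that a two-counter machine has no accepting computation of length $\lfloor1/\varepsilon\rfloor$ or $\lceil1/\varepsilon\rceil$ (Theorem 1).
- Hence, with three threads, opacity for some jitter, for every jitter, and for every sufficiently small jitter are respectively $\Sigma^0_1$-, $\Pi^0_1$- and $\Sigma^0_2$-complete (Theorem 2).
- The existence of an opaque valuation is undecidable for U-PTAs and for L-PTAs with three clocks and one rational parameter (Theorem 3).
- With two threads, opacity for every sufficiently small jitter is decidable (Theorem 4). Three threads are therefore optimal for this problem.

The obstacle to a lower bound is that no guard can force an exact delay, so any simulation of a machine can cheat. We arrange that only faithful simulations attain an extreme duration, and we hide every other duration behind public runs.

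**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the model and the problems. Section 5 gives the main construction. Section 6 derives the lower bounds and treats two threads. Section 7 lists open questions.

## 2 Related works

The notion we call opacity was renamed *full* opacity in [ALMS22], and its weak variant is studied in [ALLMS23]. Dépernet and Lefaucheux [DL26] show that both are coNEXPTIME-complete for timed automata without parameters.

The closest lower bound is in [ALMS22]: the existence of an opaque valuation is undecidable for L/U-PTAs with four clocks and four parameters. That proof splits each parameter into a lower-bound and an upper-bound copy, and uses opacity to force the copies to be equal. It therefore needs parameters of both kinds. To our knowledge, the question has remained open for the one-sided classes of U-PTAs and L-PTAs [BL09]. In [AAL24], André, Arcile and Lefaucheux prove undecidability with one clock and sufficiently many integer parameters, without an L/U restriction.

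Symmetric jitter is the guard enlargement of robust verification. Safety under all sufficiently small enlargements is decidable [Pur00, DDMR08, BMS11], as are $\omega$-regular properties [BMS11]. Theorem 2 shows that opacity behaves differently.

Several of our ingredients have precedents. Miller [Mil00] stores counters in small multiples of a rational parameter, using equality guards. Enlarged automata are related to machines with errors in [BMR08]. Detecting losses through a conserved quantity is familiar from lossy counter machines [Sch10]. Our decidability proof uses Puri's accumulation of drift along cycles [Pur00], the link between two clocks and one counter [AHV93, BO17], and digitization [HMP92]. Descriptions of durations and clock values in mixed linear arithmetic appear in [BDR08, QSW17].

## 3 Preliminaries

### 3.1 Parametric timed automata and opacity

A *parametric timed automaton* (PTA) [AHV93] is a finite automaton with clocks that start at $0$ and grow at rate $1$. An edge has a guard and resets some clocks. A guard is a conjunction of comparisons between a clock and an affine expression, with integer coefficients, in the parameters. Parameters range over $\mathbb Q_{\ge0}$. Our automata need no invariants.

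A PTA is a *U-PTA* (resp. *L-PTA*) if parameters occur only with nonnegative coefficients and only in upper (resp. lower) bounds on clocks. Both are subclasses of L/U-PTAs [HRSV02].

Fix a private location $\ell_{priv}$ and a final location $\ell_f$, the latter distinct from the initial location. Given a valuation, consider the runs that stop on first entering $\ell_f$. Let $\mathit{Priv}$ be the set of durations of those that visit $\ell_{priv}$, and $\mathit{Pub}$ the set of durations of the others.

**Definition 1 (opacity).** The automaton is *opaque* for this valuation if $\mathit{Priv}=\mathit{Pub}$. It is *weakly opaque* if $\mathit{Priv}\subseteq\mathit{Pub}$.

Both properties are decidable for a given rational valuation [ALLMS23, DL26].

### 3.2 Two-counter machines

A *two-counter machine* $M$ is a finite graph with an initial and a final state. Its edges are labeled $\mathsf{inc}_i$, $\mathsf{dec}_i$ or $\mathsf{zero}_i$, for $i\in\{1,2\}$, and act on two counters in $\mathbb N$. The machine may be nondeterministic. An *accepting computation* is a nonempty computation from the initial to the final state, with both counters zero at both ends. The *spectrum* $\mathrm{Sp}(M)$ is the set of lengths of accepting computations.

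Halting of deterministic machines from zero counters is $\Sigma^0_1$-complete. From an index of a recursively enumerable set $W$, one can compute a deterministic machine that halts from $(2^x,0)$ iff $x\in W$ [Min67]. Emptiness of $W$ is $\Pi^0_1$-complete, and finiteness of $W$ is $\Sigma^0_2$-complete [Soa87].

### 3.3 Arithmetic

*Definable* means first-order definable in $(\mathbb R,+,<,0,1,\mathbb Z)$. This theory is decidable. A definable subset of $\mathbb R$ is locally a finite union of intervals with rational endpoints, and is periodic beyond some bound [Wei99]. By Parikh's theorem [Par66], the set of letter-count vectors of a context-free language is effectively definable.

## 4 Timed-opacity problems under jitter

A *mode* is a pair $(\alpha,\beta)$ equal to $(0,1)$ (*late*), $(1,0)$ (*early*) or $(1,1)$ (*symmetric*). The late mode is that of [AS19]. A *step* is a pair $(i,c)$, where $i$ is a thread and the integer $c\geq1$ is a nominal duration.

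**Definition 2 (jitter automaton).** A *$k$-thread jitter automaton* is a PTA with clocks $x_0,\dots,x_{k-1}$, one parameter $\varepsilon$, and no invariants. Each edge is labeled by a step $(i,c)$, resets exactly $x_i$, and has the guard
$$c-\alpha\varepsilon\le x_i\le c+\beta\varepsilon .$$

The location is the shared memory of the program, and an edge is the end of a sleep. The memory can record the order in which threads wake up, and termination may depend on that order.

Unless stated otherwise, $\varepsilon$ is a rational in $(0,1]$. We always write $N=1/\varepsilon$.

A *schedule* of a word of steps gives its letters nondecreasing dates. A step $(i,c)$ must come between $c-\alpha\varepsilon$ and $c+\beta\varepsilon$ after the previous step of thread $i$, or after time $0$ if there is none. We call this gap the *length* of the step. The *duration* of the schedule is its last date. For a language $L$, let $D_\varepsilon(L)$ be the set of durations of schedules of its words.

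The private and public paths of a jitter automaton spell regular languages $L_{priv}$ and $L_{pub}$. We have $\mathit{Priv}=D_\varepsilon(L_{priv})$ and $\mathit{Pub}=D_\varepsilon(L_{pub})$.

Conversely, take two regular languages whose words have at least two letters and all end with the same step. They arise in this way: read all but the last letter in two separate branches, ending in $\ell_{priv}$ and in a public location, then read the last letter into $\ell_f$.

**Example 1.** In the late mode, the word $(0,1)(0,1)(0,1)$ has durations $[3,3+3\varepsilon]$, whereas $(0,2)(0,1)$ has durations $[3,3+2\varepsilon]$. Jitter thus reveals numbers of steps. The word $(0,1)(0,1)(1,2)(0,1)$ also has durations $[3,3+2\varepsilon]$, since the second step of thread $0$ must precede the step of thread $1$.

Our main problem is the following.

> **Robust Timed-opacity Problem**
> INPUT: A jitter automaton with locations $\ell_{priv}$ and $\ell_f$.
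> PROBLEM: Is there $\varepsilon_0>0$ such that the automaton is opaque for every $\varepsilon\in(0,\varepsilon_0]$?

The *existential* and *universal* problems ask instead for opacity at some, respectively every, $\varepsilon\in(0,1]$.

## 5 Encoding a counter machine in execution times

Fix a mode and a two-counter machine $M$. The construction has three parts.

1. A language $\mathit{Sim}$ simulates $M$. For each $n$, the durations closest to an extreme value require an accepting computation of length $n$.
2. A language $\mathit{Mask}$ covers all other durations of $\mathit{Sim}$. It also covers the extreme ones unless $|n-N|<1$.
3. The private language is $\mathit{Sim}\cup\mathit{Mask}$, and the public language is $\mathit{Mask}$.

### 5.1 Lags and positions

Put $\sigma=-1$ in the early mode and $\sigma=1$ otherwise. Put $\gamma=1$ in the symmetric mode and $\gamma=0$ otherwise.

The *nominal date* of a step in a word is the sum of the nominal durations of its thread, up to and including that step. In a schedule, the *lag* $\lambda$ of the step is defined by
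$$\text{date}=\text{nominal date}+\sigma\varepsilon\lambda .$$
In every mode, the guards say exactly that the lag of each thread starts at $0$ and receives an increment in $[-\gamma,1]$ at each of its steps.

Every word below has a *level* $n\ge1$. A schedule of such a word has *position* $\delta$ if its duration is
$$300n+50+\sigma\varepsilon\delta .$$
Let $\Delta_n(L)$ be the set of positions of schedules of the level-$n$ words of $L$.

### 5.2 The simulation

A *round* has a *type* $k\in\{0,1,2\}$ and a *ranking*, which is an ordering of the three threads. It consists of the step $(k,50)$ followed by three *closing steps*: $(k,50)$, and $(i,100)$ for each $i\ne k$. The closing steps are listed in ranking order if $\sigma=1$, and in reverse order if $\sigma=-1$.

In a sequence of rounds, all closing steps of round $j$ have nominal date $100j$. Their dates therefore respect the order of the word iff their lags are nondecreasing along the ranking.

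Each instruction of $M$ is encoded by rounds of the following types.

| Instruction | Types of its rounds |
|---|---|
| $\mathsf{inc}_i$ | $i,\ 1,\ 2,\ 0$ |
| $\mathsf{dec}_i$ | $3-i,\ 0$ |
| $\mathsf{zero}_i$ | $3-i,\ i,\ 0$ |

Rankings are arbitrary, subject to two rules.

- **(R1)** A round of type $0$ ranks thread $0$ first.
- **(R2)** The first round of $\mathsf{zero}_i$ ranks thread $i$ before thread $0$.

A word of $\mathit{Sim}$ encodes a path of the graph of $M$ from its initial to its final state, and then ends with the step $(0,50)$. Its number of rounds must be $3n$ for some $n\ge1$, and $n$ is its level. The language $\mathit{Sim}$ is regular. The position of a schedule is the lag of its last step.

Let $u_i(j)$ be the number of rounds of type $i$ among the first $j$. By the end of round $j$, thread $i$ has made $j+u_i(j)$ steps. Counter $i$ is represented by $u_i-u_0$. The table shows that each instruction changes these two differences as intended, and increases $u_0$ by exactly one.

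**Lemma 1 (simulation).** *For every $n\geq 1$:*

1. *$\Delta_n(\mathit{Sim})\subseteq[-\gamma(5n+1),\,4n+1]$.*
2. *If $\Delta_n(\mathit{Sim})$ contains some $\delta>4n$, then $n\in\mathrm{Sp}(M)$.*
3. *If $n\in\mathrm{Sp}(M)$ and $n<N+1$, then $4n+1\in\Delta_n(\mathit{Sim})$.*

*Proof.* Take a schedule of level $n$ and position $\delta$. Let $\lambda_i(j)$ be the lag of the closing step of thread $i$ in round $j$. The last round has type $0$, so (R1) gives
$$\delta-1\le\lambda_0(3n)\le\lambda_i(3n)\le 3n+u_i(3n)\qquad(i=0,1,2).\tag{1}$$

*Item 1.* The three numbers $u_i(3n)$ sum to $3n$, so one of them is at most $n$. Hence $\delta\le4n+1$. Each instruction has at least two rounds and exactly one of type $0$. Thread $0$ therefore makes $3n+u_0(3n)+1\le5n+1$ steps, which gives the lower bound.

*Item 2.* If $\delta>4n$, then (1) gives $u_i(3n)>n-1$ for all $i$. These integers sum to $3n$, so they all equal $n$.

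The *deficit* $j+u_i(j)-\lambda_i(j)$ is nonnegative and nondecreasing in $j$, because lag increments are at most $1$. By (1), it is less than $1$ at $j=3n$. It is thus always less than $1$. If round $j$ ranks $a$ before $b$, then
$$j+u_a(j)-1<\lambda_a(j)\le\lambda_b(j)\le j+u_b(j),$$
and so $u_a(j)\le u_b(j)$.

By (R1), both represented counters are then nonnegative after every instruction. The first round of $\mathsf{zero}_i$ does not change $u_i-u_0$. By (R2), counter $i$ is therefore at most $0$, hence zero, whenever it is tested. Both counters end at zero. The encoded path is an accepting computation, of length $u_0(3n)=n$.

*Item 3.* Encode an accepting computation of length $n$. At its end $u_0=u_1=u_2=n$, so there are $3n$ rounds. In round $j$, rank the threads by nondecreasing $u_i(j)$. Since the computation is valid, ties can be broken so that (R1) and (R2) hold.

Give every step lag increment $1$. The closing steps of each round are then correctly ordered. Every date is within $(4n+1)\varepsilon<4+5\varepsilon\le9$ of its nominal date, while distinct nominal dates differ by at least $50$. All other steps are therefore correctly ordered too. The position is $4n+1$. ∎

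### 5.3 The mask

For $n\geq1$, we define two words of level $n$. The word $e_n$ interleaves
$$(0,60)^{5n}(0,50)\qquad\text{and}\qquad(1,200+\sigma)(1,100)^{3n-2}$$
by increasing nominal date. The second word is
$$h_n=(0,120-\sigma)(0,60)^{5n-2}(0,50).$$
Let $\mathit{Mask}=\{e_n,h_n: n\ge1\}$. This language is regular, since $e_n=w\,(w')^{n-1}(0,50)$ for fixed words $w,w'$.

**Lemma 2 (mask).** *For every $n\ge1$,*
$$\big[-\gamma(5n+1),\ 4n+\min(1,|N-n|)\big]\ \subseteq\ \Delta_n(\mathit{Mask})\ \subseteq\ \big[-N-5n,\ 4n+|N-n|\big].$$

*Proof.* The word $h_n$ has $5n$ steps, all of one thread, and nominal duration $300n+50-\sigma$. Its positions form exactly the interval
$$[-N-5\gamma n,\ 4n+(n-N)].$$
As $N\ge1$, this proves the first inclusion when $n\ge N$.

In $e_n$, for $1\le j\le n$, step number $5j$ of thread $0$ has nominal date $300j$. Step number $3j-1$ of thread $1$ has nominal date $300j+\sigma$. Call their lags $\mu_0(j)$ and $\mu_1(j)$. For either value of $\sigma$, these two steps are correctly ordered iff
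$$\mu_0(j)\le N+\mu_1(j).\tag{2}$$
Taking $j=n$, every position of $e_n$ is at most $N+(3n-1)+1=4n+(N-n)$. It is also at least $-(5n+1)\ge-N-5n$. Together with the interval for $h_n$, this proves the second inclusion.

It remains to prove the first inclusion for $n\le N$. For any admissible increments, the dates of threads $0$ and $1$ in $e_n$ are then within $6$ and $3$ of their nominal dates, respectively. Apart from the pairs above, nominal dates differ by at least $19$. So the inequalities (2) are the only order constraints to check.

Give thread $1$ increments $1$, so that $\mu_1(j)=3j-1$. Giving thread $0$ increments $-\gamma$ satisfies (2) and yields position $-\gamma(5n+1)$.

Next, let $\tau=\min(1,N-n)$. Give each of the first $5n$ steps of thread $0$ the increment $(4n+\tau-1)/(5n)\in[0,1]$, and give its last step the increment $1$. Then (2) reads
$$j\,(4n+\tau-1)/n\le N+3j-1 .$$
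Both sides are affine in $j$, and the inequality holds for $j=0$ and $j=n$. We obtain a schedule of position $4n+\tau$.

The schedules of one word form a convex set, so all intermediate positions occur. ∎

### 5.4 Correctness

All our words end with $(0,50)$. Let $\mathcal A_M$ be a three-thread jitter automaton with $L_{priv}=\mathit{Sim}\cup\mathit{Mask}$ and $L_{pub}=\mathit{Mask}$. It is computable from $M$.

**Theorem 1 (correctness).** *In each mode and for every $\varepsilon\in(0,1]$, the following are equivalent:*

1. *$\mathcal A_M$ is opaque at $\varepsilon$;*
2. *$\mathcal A_M$ is weakly opaque at $\varepsilon$;*
3. *neither $\lfloor1/\varepsilon\rfloor$ nor $\lceil1/\varepsilon\rceil$ belongs to $\mathrm{Sp}(M)$.*

*Proof.* Items 1 and 2 are equivalent because $L_{pub}\subseteq L_{priv}$. Item 3 says that no $n\in\mathrm{Sp}(M)$ satisfies $|N-n|<1$.

Assume item 3 and fix $n$. If $|N-n|\ge1$, then $\Delta_n(\mathit{Sim})\subseteq\Delta_n(\mathit{Mask})$ by Lemma 1(1) and Lemma 2. Otherwise $n\notin\mathrm{Sp}(M)$, so $\Delta_n(\mathit{Sim})\subseteq[-\gamma(5n+1),4n]$ by Lemma 1(1–2). Lemma 2 gives the same inclusion. Hence $\mathit{Priv}=\mathit{Pub}$.

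Conversely, let $n\in\mathrm{Sp}(M)$ with $|N-n|<1$. By Lemma 1(3),
$$d=300n+50+\sigma\varepsilon(4n+1)$$
is a private duration. By Lemma 2, no mask word of level $n$ has duration $d$.

Now let $n'\neq n$. Since $n\varepsilon<2$, the duration $d$ is within $9$ of $300n+50$. By Lemma 2, a mask duration of level $n'$ is within $1+5n'\varepsilon\le11+5|n'-n|$ of $300n'+50$. As $20+5|n'-n|<300|n'-n|$, it differs from $d$. So $d$ is not public. ∎

**Example 2.** Let $M$ consist of one edge $\mathsf{zero}_1$, so that $\mathrm{Sp}(M)=\{1\}$. In the late mode, $350+5\varepsilon$ is a private duration. It is public iff $\varepsilon\le1/2$, in which case $e_1$ supplies it.

## 6 Decidability and undecidability

### 6.1 Undecidability for three threads

**Theorem 2 (undecidability).** *For three-thread jitter automata, in each mode, the existential problem is $\Sigma^0_1$-complete, the universal problem is $\Pi^0_1$-complete, and robust timed opacity is $\Sigma^0_2$-complete. The same holds for weak opacity.*

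*Proof.* Membership follows from decidability at each rational $\varepsilon$.

Given a recursively enumerable set $W$, build a machine $M$ as follows. It produces $(2^x,0)$ by doubling a nondeterministic number $x$ of times. It then runs the deterministic machine for $W$. If that machine halts, $M$ empties the counters deterministically and accepts.

There is one accepting computation for each $x\in W$, of length at least $x$, and there are no others. By Theorem 1, $\mathcal A_M$ is opaque at every $\varepsilon$ iff $W$ is empty. It is robustly opaque iff $W$ is finite.

For the existential problem, take a deterministic machine $M_0$. Let $M$ simulate $M_0$ from zero counters, with the option of quitting at any time. On quitting, it empties each counter in turn and tests it for zero. It may perform one further zero test, and then accepts in a final state without outgoing edges. Also add an edge $\mathsf{zero}_1$ from the initial to the final state, so that $1\in\mathrm{Sp}(M)$.

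Let $\kappa(t)$ be the sum of the counters of $M_0$ after $t$ instructions. Quitting then gives the lengths $F(t)$ and $F(t)+1$, where $F(t)=t+\kappa(t)+2$. We have $F(0)=2$, $F(t)\ge t$ and $0\le F(t+1)-F(t)\le2$.

If $M_0$ does not halt, $\mathrm{Sp}(M)$ therefore contains every positive integer, and $\mathcal A_M$ is opaque at no $\varepsilon$. If $M_0$ halts, $\mathrm{Sp}(M)$ is finite, and $\mathcal A_M$ is opaque at all small $\varepsilon$. ∎

**Remark 1.** At $\varepsilon=0$, the automaton $\mathcal A_M$ is opaque, since $e_n$ supplies the duration $300n+50$. The symmetric mode thus shows that it is $\Sigma^0_2$-hard to decide whether an opaque three-clock timed automaton stays opaque under all sufficiently small guard enlargements.

### 6.2 One-sided parameters

We now let the parameter range over all of $\mathbb Q_{\ge0}$, as in [AS19].

**Theorem 3 (U-PTAs and L-PTAs).** *The existence of an opaque rational valuation is $\Sigma^0_1$-complete for U-PTAs with three clocks and one parameter, and for L-PTAs with three clocks and one parameter. The same holds for weak opacity.*

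*Proof.* Membership is as before. For hardness, take the machine $M$ used for the existential problem. Take finite automata for $\mathit{Sim}\cup\mathit{Mask}$ and for $\mathit{Mask}$ that share only their accepting sink $\ell_f$. Their initial states, which we assume have no incoming edges, are $\ell_{priv}$ and $\ell_{pub}$ respectively. A new initial location leads to each of them under the guard $x_0=0$.

For a U-PTA with parameter $p$, use the late mode with $\varepsilon=p$. For an L-PTA, use the early mode with $\varepsilon=1-p$, so that the guards read $c-1+p\le x_i\le c$.

To exclude valuations with $\varepsilon\notin(0,1]$, add the following edges to $\ell_f$.

| Source | Guard in the U-PTA | Guard in the L-PTA |
|---|---|---|
| $\ell_{priv}$ | $x_0=1$ | $x_0=1$ |
| $\ell_{pub}$ | $x_0=1\wedge x_0<1+p$ | $x_0=1\wedge x_0>p$ |
| $\ell_{priv}$ | $x_0=2\wedge x_0<1+p$ | no edge |

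Every other run to $\ell_f$ lasts at least $49$. Duration $1$ is always private, and it is public iff $\varepsilon>0$. Duration $2$ is never public, and it is private iff $\varepsilon>1$, which can happen only in the U-PTA.

Weak opacity therefore fails when $\varepsilon\notin(0,1]$. When $\varepsilon\in(0,1]$, the new edges add the same duration to both sides, and Theorem 1 applies. So an opaque valuation, or equivalently a weakly opaque one, exists iff $M_0$ halts. ∎

### 6.3 A decidable subclass: two threads

Fix a mode and a finite automaton accepting a language $L$ of nonempty two-thread words. Let $Q$ be its set of states, $q_0$ its initial state, and $C\geq1$ an integer bound on its nominal durations.

After a prefix of a word, let $T_i$ be the date of the latest step of thread $i$, initially $0$. The *offset* is $z=T_0-T_1$. Admissible step lengths form a schedule iff
$$z\ge0\text{ after each step of thread }0,\qquad z\le0\text{ after each step of thread }1.\tag{3}$$

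We first show that $D_\varepsilon(L)$ is trivial beyond a horizon linear in $N$. We then describe it below that horizon.

**Lemma 3 (long runs).** *One can compute integers $K,N_0\ge1$ such that, for all $N\ge N_0$, if $D_\varepsilon(L)$ meets $[KN,\infty)$ then it contains $[KN,\infty)$.*

*Proof.* Define a graph whose vertices are the pairs $(q,m)$ with $q\in Q$ and $m\in\{-2C-2,\dots,2C+2\}\cup\{\pm\infty\}$. Let $g$ be the number of vertices. Adding an integer leaves $\pm\infty$ unchanged. There are three kinds of edges between these vertices.

- *Exact edges.* A transition $q\to q'$ labeled $(0,c)$ gives $(q,m)\to(q',m+c)$ if $m+c\ge0$. One labeled $(1,c)$ gives $(q,m)\to(q',m-c)$ if $m-c\le0$.
- *Exit edges.* For finite $m$, there is an edge $(q,m)\to(q,+\infty)$ if $m\ge0$, and $(q,m)\to(q,-\infty)$ if $m\le0$.
- *Shift edges.* Call a nonempty closed walk of at most $g$ exact edges a *loop*. For finite $m$ and $s=\pm1$, there is an edge $(q,m)\to(q,m+s)$ if some loop at $(q,m)$ remains a loop, along the same transitions, when $s$ is added to all second components.

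A path is *accepting* if it leads from $(q_0,0)$ to a vertex whose state is accepting. Put
$$N_0=g+2,\qquad K=6g^2(C+1)+gC(2C+3).$$
Let $N\geq N_0$, and take a schedule of a word of $L$ with duration at least $KN$. It has more than $g$ steps.

*Rounding the schedule.* After $j$ steps, let $q_j$ be the state, $z_j$ the offset, and $\nu_j$ the offset computed from nominal dates. Put $y_j=z_j-\nu_j$. Then $y_0=0$ and $|y_{j+1}-y_j|\le\varepsilon$.

Let $j^*$ be the first index with $|z_{j^*}|>C+1$, or the last index if there is none. Up to $j^*$ we have $|z_j|\le2C+2$. By (3), all later steps belong to thread $0$ if $z_{j^*}>C+1$, and to thread $1$ if $z_{j^*}<-C-1$.

Suppose $j\le j^*$ and $r$ is an integer with $|y_j-r|<1$. Then $\nu_j+r$ is an integer at distance less than $1$ from $z_j$. It lies in the vertex range, and it satisfies whichever of the inequalities $\ge0$ and $\le0$ the offset $z_j$ satisfies. So consecutive indices with $|y_j-r|<1$ give a path of exact edges through the vertices $(q_j,\nu_j+r)$.

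Start from an index $j$ with $|y_j-r|<\varepsilon$, initially $j=r=0$. Follow this path until $j^*$, unless some index $j'\le j^*$ after $j$ has $|y_{j'}-r|\ge1$. In that case take the first such $j'$. Say $y_{j'}\ge r+1$; the other case is symmetric.

We have $j'-j>N-1\ge g+1$, and $r<y<r+1$ at the $g+1$ indices preceding $j'$. Two of these indices give the same vertex. The walk between them is a loop for both $r$ and $r+1$. Take the corresponding shift edge there and continue with $r+1$. Since $|y_{j'}-(r+1)|<\varepsilon$, the argument can be repeated from $j'$.

At $j^*$, take an exit edge if steps remain, and read them at $\pm\infty$. We obtain an accepting path with more than $g$ exact edges.

This path visits a vertex $v$ lying on a loop. If it has a shift edge, take the source of that edge. Otherwise it repeats a vertex, and exit edges lie on no cycle. Now choose an accepting path through $v$ with at most $2g$ edges.

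*Realizing the short path at jitter $\varepsilon/2$.* Execute exact edges with their nominal durations, and do nothing for exit edges. For a shift by $s$, repeat its loop $R=\lceil2N\rceil$ times.

This loop returns to a finite offset and nominal durations are positive, so it has steps of both threads. In every mode, one of its steps can thus be lengthened or shortened by $1/R\le\varepsilon/2$ so as to move the offset by $s/R$. Do this in each repetition. Every offset lies between the corresponding offsets of the loop and of its translate, so (3) holds.

The resulting schedule has at most $2g^2R\le6g^2N$ steps. Its duration $d_0$ is at most $6g^2(C+1)N$.

Inserting a loop at $v$ with nominal durations increases the duration by some $P\in[1,gC]$. Indeed, at a finite offset both threads advance by the same amount, and at an infinite offset only the thread with the later date advances. Hence $d_0+tP\in D_{\varepsilon/2}(L)$ for all $t\in\mathbb N$.

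*Filling the gaps.* Let $\eta=\varepsilon/(2C+2)$, and let $\sigma$ be as in Section 5.1. Multiply all dates of a schedule at jitter $\varepsilon/2$ by $1+\sigma\theta$, with $0\le\theta\le\eta$. This preserves their order and changes each length by at most $\varepsilon/2$, in a direction the mode allows.

For each $d\in D_{\varepsilon/2}(L)$, the set $D_\varepsilon(L)$ therefore contains the segment between $d$ and $d+\sigma\eta d$. Its length is at least $P$ once $d\ge gC(2C+2)N$. The segments for $d=d_0+tP$ thus cover $[KN,\infty)$. ∎

**Lemma 4 (short runs).** *Given an integer $K\geq1$, one can compute a formula $\psi_L(N,a,f)$ with the following property. For $N\ge4$, an integer $0\le a\le KN$ and a real $0\le f<N$, it holds iff $a+f/N\in D_\varepsilon(L)$.*

*Proof.* Write the length of a step as $c+\varepsilon\theta$, and call $\theta\in[-\alpha,\beta]$ its *deviation*.

*An auxiliary system.* Consider configurations $(q,m,y)\in Q\times\mathbb Z\times\mathbb R$. A transition labeled $(0,c)$, with deviation $\theta$, adds $(c,\theta)$ to $(m,y)$. It requires the result to be lexicographically at least $(0,0)$. A transition labeled $(1,c)$ subtracts $(c,\theta)$ and requires the result to be lexicographically at most $(0,0)$. This system does not depend on $\varepsilon$.

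Let $\mathit{Piece}_{q,q'}(m,y,b,A_0,A_1,S_0,S_1)$ say that there is a path of $b$ steps from $(q,m,y)$ to state $q'$ on which, for each thread $i$, nominal durations sum to $A_i$ and deviations sum to $S_i$. We claim that this relation is effectively definable.

Fix $m$ and the sequence of transitions. Use as variables the running sums of deviations, started at $y$ for thread $0$ and at $0$ for thread $1$. All conditions are non-strict difference constraints with integer constants. The prescribed boundary values are $0$ and the triple $(y,\,y+S_0,\,S_1)$. Every nondecreasing map $\rho$ with $\rho(0)=0$ and $\rho(t+1)=\rho(t)+1$ preserves these constraints.

Call two triples *similar* if they have the same integer parts, and their fractional parts, together with $0$, are ordered in the same way. Similarity is definable. A bijective $\rho$ as above maps any triple to any similar one, so feasibility depends only on the similarity class.

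Each class contains a triple in $(\frac14\mathbb Z)^3$. For such a triple, $\rho(t)=\lfloor4t\rfloor/4$ turns any solution into one with the same boundary values and all deviations in $\frac14\mathbb Z$. It therefore suffices to define $\mathit{Piece}$ for paths with $y$ and all deviations in $\frac14\mathbb Z$.

These paths are the runs of a one-counter automaton. The counter holds $|4y|$. The control holds $q$, the sign of $y$, and $m$ truncated to $[-C-1,C+1]$. Truncation is harmless: once $m>C$, only thread $0$ can move, and it moves without constraint; the case $m<-C$ is symmetric.

For each truncated initial $m$, let this automaton first load $4y$ by a loop, and let it spell the names of all transitions it takes. Its language is context-free. The numbers $4y$, $b$, $A_i$ and $4S_i$ are linear functions of the letter counts. Parikh's theorem proves the claim.

*Gluing pieces.* Every step lasts at least $1/2$, so a schedule of duration less than $KN+1$ has at most $8KN$ steps. Since $\lfloor N/4\rfloor\ge N/8$, it can be cut into $64K$ pieces, possibly empty, of at most $N/4$ steps each.

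Consider any sequence of $64K$ pieces of this size, with admissible deviations. Let $a_i$ and $s_i$ be the sums of nominal durations and of deviations of thread $i$ before a given piece. Then $|s_0|+|s_1|\le16KN$. So there is an integer $r$ with
$$|r|\le16K,\qquad |s_0-s_1-rN|\le N/2 .$$
For any such $r$, put $m=a_0-a_1+r$ and $y=s_0-s_1-rN$.

The offset equals $m+\varepsilon y$. This remains true along the piece when $(m,y)$ is updated as in the auxiliary system. Throughout the piece $|y|\le3N/4$, so the offset has the lexicographic sign of $(m,y)$. The piece thus satisfies (3) iff it is a path of the auxiliary system.

The formula $\psi_L$ takes a finite disjunction over the integers $r$ and over the states at the cuts, from $q_0$ to an accepting state. It existentially quantifies the data $b,A_i,S_i$ of every piece. For each piece it requires $b\le N/4$, $|y|\le N/2$ and $\mathit{Piece}$. Each $rN$ is a linear term.

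It remains to express the duration. We may assume that states record the thread $i$ of the last step. With $a_i,s_i$ now denoting the final totals, the duration is $a+f/N$ iff
$$(a_i-a)N=f-s_i .$$
This forces $|a_i-a|\le16K+1$, so it is a finite disjunction of linear conditions. ∎

**Theorem 4 (decidability).** *For a two-thread jitter automaton, in each mode, one can compute $N_0$ and a formula $\varphi$ such that, for all rational $N\ge N_0$, the automaton is opaque at jitter $1/N$ iff $\varphi(N)$ holds. In particular, opacity is ultimately periodic in $1/\varepsilon$, and robust timed opacity is decidable. The same holds for weak opacity.*

*Proof.* Lemma 3 remains true when $K$ and $N_0$ are increased. Choose $K$ and $N_0\ge4$ that work for both $L_{priv}$ and $L_{pub}$. Let $\varphi(N)$ say that $\psi_{L_{priv}}(N,a,f)\leftrightarrow\psi_{L_{pub}}(N,a,f)$ for all integers $0\le a\le KN$ and all reals $0\le f<N$.

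By Lemma 4, this says that $\mathit{Priv}$ and $\mathit{Pub}$ agree on $[0,\lfloor KN\rfloor+1)$. By Lemma 3, each of these sets contains $[KN,\infty)$ if it contains $KN$, and is disjoint from it otherwise. So $\varphi(N)$ is equivalent to opacity. For weak opacity, replace the equivalence by an implication.

By Section 3.3, the set defined by $\varphi$ is ultimately periodic, and it contains all large rationals iff it contains all large reals. The latter condition is a sentence of a decidable theory. ∎

## 7 Conclusion

A single jitter parameter suffices to make timed opacity undecidable. For programs with positive integer sleeps and vanishing jitter, the boundary lies between two and three threads.

**Theory.** Theorem 4 concerns small jitter, so the existential and universal problems for two threads remain open. It does not cover instructions of nominal duration zero, or arbitrary two-clock automata under enlargement. Theorem 3 relies on rational valuations and says nothing about one-sided integer parameters.

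**Applications.** For concurrent programs, no terminating exact method can find out in general whether some jitter gives opacity, although every fixed rational jitter can be checked. In our construction, the leaking durations lie in at most two intervals, each of length at most $\varepsilon$. It would be useful to know whether the lower bounds survive when the attacker's timer is much coarser than the jitter.
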